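# A SHORT PROOF OF DÜMBGEN'S SUP-NORM BOUND FOR NONPARAMETRIC CONFIDENCE SETS

Claude

*Autonomous unpublished manuscript*

Consider a signal on the unit interval observed in Gaussian white noise of level $n^{-1/2}$. Dümbgen (1998) obtained a confidence set for the signal by inverting an average likelihood ratio test. He showed that, for fixed confidence level and large $n$, two members of this set whose difference lies in a given Hölder class of order $\beta>0$ are at uniform distance $O((\log(n)/n)^{\beta/(2\beta+1)})$. We give a short, self-contained proof of this theorem, including its local version, with an explicit constant. The modulus of continuity of Brownian motion is replaced with mere boundedness of its paths, and an induction on the order of smoothness is replaced with Lagrange's interpolation formula.

*Key words and phrases.* Average likelihood ratio, Hölder class, interpolation, white noise model.

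## 1. Introduction.

Let the data be $V_n=F_n+n^{-1/2}W$, where $W$ is standard Brownian motion on $[0,1]$, the number $n>1$ is given, and $F_n$ is an unknown continuous function with $F_n(0)=0$. We write $h(s,t):=h(t)-h(s)$. For a fixed $\delta\in\,]0,1]$, Dümbgen (1998) introduced the statistic

$$T(h):=\int_{\Pi(\delta)}\exp\Bigl(\frac{h(s,t)^2}{2(t-s)}\Bigr)\,ds\,dt,\qquad \Pi(\delta):=\{(s,t)\in[0,1]^2: 0<t-s\le\delta\}.$$

For $\alpha\in\,]0,1[$, let $c(\alpha):=\inf\{c:\mathbb P\{T(W)\le c\}\ge1-\alpha\}$. Since $\mathbb E\,T(W)=\infty$, the finiteness of this quantile needs an argument, which is included below. If $F_n$ has an $L_1$-derivative, then this derivative lies with probability at least $1-\alpha$ in

$$C_n^{(1)}(V_n,\alpha):=\Bigl\{f\in L_1[0,1]: T\bigl(n^{1/2}(V_n-F)\bigr)\le c(\alpha)\ \text{ for }F:=\int_{[0,\cdot]}f(x)\,dx\Bigr\}.$$

The size of this set is measured on Hölder classes. Write $\beta=k+\gamma$ with an integer $k\ge0$ and $0<\gamma\le1$. A function $h$ belongs to $\mathscr F_{(\beta,L)}(I)$ if it has $k$ derivatives on the interval $I$ and

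$$|h^{(k)}(x)-h^{(k)}(y)|\le L|x-y|^\gamma\quad\text{for }x,y\in I.$$

No bound is imposed on $h$ or on its derivatives of lower order. Let $\|h\|_I:=\sup_{x\in I}|h(x)|$ and $\rho_n:=\log(n)/n$. The following result is Theorem 1.1 of Dümbgen (1998), supplemented with a value for $R$.

**THEOREM 1.1.** *For $\beta,L>0$ define*

$$R:=(k+1)(2k+1)^k\bigl(L+4\sqrt{4k+2}\,\bigr).$$

*For each $\alpha\in\,]0,1[$ there is a number $n_o=n_o(\alpha,\beta,\delta)$ with the following property. If $n\ge n_o$ and $I_n\subset[0,1]$ is an interval with $\mathrm{Leb}(I_n)\ge\rho_n^{1/(2\beta+1)}$, then for every realization of $V_n$,*

$$\sup\bigl\{\|f-g\|_{I_n}: f,g\in C_n^{(1)}(V_n,\alpha),\ f-g\in\mathscr F_{(\beta,L)}(I_n)\bigr\}\le R\,\rho_n^{\beta/(2\beta+1)}.$$

The original proof has a probabilistic part and an analytic part, and we shorten both.

The probabilistic part is the finiteness of $T(W)$. Dümbgen (1998) truncates on an event supplied by Lévy's modulus of continuity and then applies a bound for truncated exponential moments (his Lemma 5.1). Chan and Walther (2013) treat the discrete analogue of $T$. They use the exact cancellation of the integrand against the Gaussian density, but their truncation requires the refinement of Lévy's theorem due to Dümbgen and Spokoiny (2001). We take the truncation from Dümbgen and the cancellation from Chan and Walther. Our observation is that no modulus of continuity is needed. Truncating on $\{\|W\|_{[0,1]}\le M\}$ costs a factor $(t-s)^{-1/2}$, and this factor is integrable.

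In the analytic part, Dümbgen (1998) shows by induction on $k$ that a Hölder function with large supremum is large throughout some interval (his Lemma 5.2(a)). This is combined with the convexity of $T$ to bound the statistic from below. We argue in the opposite direction. Averaging shows that every short interval contains a point at which $f-g$ is small, and $k+1$ such points control $f-g$ nearby through one interpolation formula.

The tools for these two steps are classical. Selecting a point at which an integrand does not exceed its mean is also the first step in the lemma of Garsia, Rodemich and Rumsey (1970), whose chaining argument we do not need. Bounding a smooth function by its values at scattered points is standard in approximation theory [cf. Narcowich, Ward and Wendland (2005)], and Lagrange interpolation is used similarly for sublevel sets [cf. Carbery, Christ and Wright (1999)]. For confidence regions based on a maximum over intervals, Davies, Kovac and Meise (2009) derive rates from local averages and Taylor expansions.

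Section 2 contains the complete proof. It uses none of the results just mentioned.

## 2. Proofs.

We begin with the critical value.

**LEMMA 2.1.** *For all $M,c>0$,*

$$\mathbb P\{T(W)>c\}\le\mathbb P\{\|W\|_{[0,1]}>M\}+3M/c.$$

*In particular, $c(\alpha)<\infty$ for every $\alpha\in\,]0,1[$.*

PROOF. The variable $W(s,t)/\sqrt{t-s}$ is standard Gaussian. On the event $A:=\{\|W\|_{[0,1]}\le M\}$ its modulus is at most $z:=2M/\sqrt{t-s}$. Hence

$$\mathbb E\,1_A\exp\Bigl(\frac{W(s,t)^2}{2(t-s)}\Bigr)\le\int_{-z}^{z}e^{y^2/2}\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy=\frac{4M}{\sqrt{2\pi(t-s)}}.$$

Since $\int_{\Pi(1)}(t-s)^{-1/2}\,ds\,dt=4/3$, Fubini's theorem gives $\mathbb E\,1_AT(W)\le3M$, and Markov's inequality yields the asserted bound. The paths of $W$ are continuous and thus bounded, so the bound is smaller than $\alpha$ if first $M$ and then $c$ is chosen large. □

The rest of the argument is deterministic.

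**LEMMA 2.2.** *Let $f,g\in C_n^{(1)}(V_n,\alpha)$, and let $f-g$ be continuous on an open interval $J\subset[0,1]$ of length $b\in\,]0,\delta]$. Then there is a point $\xi\in J$ with*

$$|(f-g)(\xi)|\le4\sqrt{\frac{\lambda}{nb}},\qquad\text{where }\lambda:=\log\bigl(16c(\alpha)/b^2\bigr).$$

PROOF. Let $F$ and $G$ be the indefinite integrals of $f$ and $g$. The triangle $\{(s,t)\in J^2:t-s\ge b/2\}$ is contained in $\Pi(\delta)$ and has area $b^2/8$. The integral of

$$\exp\Bigl(\frac{n(V_n-F)(s,t)^2}{2(t-s)}\Bigr)+\exp\Bigl(\frac{n(V_n-G)(s,t)^2}{2(t-s)}\Bigr)$$

over this triangle is at most $2c(\alpha)$. Thus the sum is at most $16c(\alpha)/b^2=e^\lambda$ at some point $(s,t)$ of the triangle. At this point neither $|(V_n-F)(s,t)|$ nor $|(V_n-G)(s,t)|$ exceeds $\sqrt{2\lambda(t-s)/n}$, whence

$$\Bigl|\frac1{t-s}\int_s^t(f-g)(y)\,dy\Bigr|\le2\sqrt{\frac{2\lambda}{n(t-s)}}\le4\sqrt{\frac{\lambda}{nb}}.$$

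By the mean value theorem, the average on the left equals $(f-g)(\xi)$ for some $\xi\in[s,t]$. □

PROOF OF THEOREM 1.1. Let $\ell:=\rho_n^{1/(2\beta+1)}$ and $b:=\ell/(2k+1)$. As $n\to\infty$, we have $b\to0$ and $nb\to\infty$. By Lemma 2.1 there is therefore an $n_o(\alpha,\beta,\delta)$ such that

$$b\le\delta\quad\text{and}\quad16c(\alpha)\le(nb)^2\qquad\text{for }n\ge n_o.\tag{1}$$

For such $n$ we have $\lambda\le2\log(n)$, and the bound in Lemma 2.2 is at most $4\sqrt{2\rho_n/b}=4\sqrt{4k+2}\,\ell^\beta$.

Let $f,g\in C_n^{(1)}(V_n,\alpha)$ with $h:=f-g\in\mathscr F_{(\beta,L)}(I_n)$, and let $x\in I_n$. Choose an interval $K$ of length $\ell$ with $x\in K\subset I_n$, and divide it into $2k+1$ consecutive pieces of length $b$. Since $h$ is continuous on $K$, we may apply Lemma 2.2 to the interior of the first, third, …, last piece. This gives points $\xi_0,\dots,\xi_k\in K$ with

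$$|h(\xi_i)|\le4\sqrt{4k+2}\,\ell^\beta\qquad\text{and}\qquad|\xi_i-\xi_j|\ge b\quad\text{for }i\ne j.\tag{2}$$

Let $P$ be the Taylor polynomial of $h$ of order $k$ at $x$. Then

$$|h(y)-P(y)|\le L\ell^\beta\quad\text{for }y\in K.\tag{3}$$

For $k=0$ this follows directly from the Hölder condition. For $k\ge1$ it follows because $h(y)-P(y)=(h^{(k)}(\eta)-h^{(k)}(x))(y-x)^k/k!$ for some $\eta$ between $x$ and $y$.

Now Lagrange's formula for $P$, together with (2) and (3), yields

$$|h(x)|=|P(x)|=\Bigl|\sum_{i=0}^kP(\xi_i)\prod_{j\ne i}\frac{x-\xi_j}{\xi_i-\xi_j}\Bigr|\le(k+1)\Bigl(\frac\ell b\Bigr)^k\bigl(L+4\sqrt{4k+2}\,\bigr)\ell^\beta=R\,\rho_n^{\beta/(2\beta+1)}.\qquad\square$$

**Some final remarks.** The threshold $n_o$ can be made explicit as well. The reflection principle gives $\mathbb P\{\|W\|_{[0,1]}>M\}\le2\exp(-M^2/2)$. Taking $M=\sqrt{2\log(4/\alpha)}$ and $c=6M/\alpha$ in Lemma 2.1, we obtain

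$$c(\alpha)\le\frac6\alpha\sqrt{2\log(4/\alpha)},$$

which can be inserted into (1), the only requirement on $n$.

Dümbgen (1998) also shows that $T(W)$ has a continuous distribution, so that the coverage probability is exactly $1-\alpha$. This fact is not needed for Theorem 1.1. We have not considered his results on densities, regression and interval censoring. Nor does our truncation cover his variants of $T$ in which the exponent is multiplied by a constant greater than one, because Lemma 2.1 relies on the exact cancellation.
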